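# The Neural Feature Ansatz for Deep ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Feature Ansatz (NFA) predicts that the first-layer Gram matrix of a trained network is proportional to a power $\alpha$ of its average gradient outer product (AGOP). For linear networks of depth $L$ the exponent is $1/L$, whereas $\alpha=1/2$ is used for nonlinear networks on empirical grounds. We determine both matrices asymptotically for ReLU networks of any fixed depth and arbitrarily large width that minimize the squared loss with weight decay. The inputs are Gaussian, and the target is a nonlinear function of a quadratic or additive feature of growing rank. For quadratic features, the NFA holds with $\alpha=1/2$ at every depth, for every well-conditioned input covariance, once the sample size is large compared with the number of parameters of the feature. It also holds for additive features with a common activation, and for random polynomial targets. For additive features with different activations we compute the discrepancy. This yields a target for which the NFA fails at every depth and for every exponent.

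## 1 Introduction

The NFA of Radhakrishnan et al. (2024) asserts that after training, $W_1^\top W_1\propto A_f^\alpha$. Here $W_1$ is the first weight matrix of the network $f$, and $A_f$ is the average of $\nabla f\nabla f^\top$ over the training inputs. The ansatz thus predicts the learned features from the input–output map alone. Its intended subject is deep nonlinear networks, but the available proofs mostly concern other models.

Tansley, Massart and Cartis (2025) prove the NFA for deep linear networks with $\alpha=1/L$. They also give a narrow two-layer ReLU network that violates it, observe that one more neuron repairs the violation, and ask what happens at greater width and depth. The nonlinear results of Radhakrishnan et al. (2022) freeze the outer layers and assume one sample, one gradient step, or gradient independence. Beaglehole et al. (2024), Ziyin et al. (2025) and Nyström (2026) study mechanisms and sufficient conditions for alignment. Boix-Adsera et al. (2025) derive a different identity from stationarity, and refute the NFA for a two-layer network with quadratic activation on a specially chosen distribution.

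We study ordinary ReLU networks in which all layers are fitted and weight decay is the only regularizer. Our main case is $f^*(x)=\phi(q(x))$, where $x\sim\mathcal N(0,\Sigma)$ and $q$ is a quadratic whose Hessian $H$ has large rank. We prove that at every minimizer, asymptotically,
$$W_1^\top W_1\ \propto\ (H\Sigma H)^{1/2}\ \propto\ A_f^{1/2}.$$
The depth, the width and the link $\phi$ affect only the constants of proportionality, and $H$ need not commute with $\Sigma$. To our knowledge, this is the first proof of the NFA for deep nonlinear networks under this objective. The same analysis shows that width and depth do not repair the NFA in general (Section 4). Our results concern networks of nearly optimal objective value or norm. We do not prove that gradient descent finds them.

The proof computes the smallest weight norm with which a deep network can fit these targets, including its leading constant. Such representation costs were characterized for two layers by Savarese et al. (2019) and Ongie et al. (2020); see Ongie and Parhi (2026) for deep networks. Parkinson et al. (2025) bound the cost of networks with one ReLU layer by the spectrum of the expected gradient outer product, and Theorem 3.1 below is in that spirit. Hierarchical targets like ours were used by Nichani et al. (2023) and Dandi et al. (2025) to demonstrate the benefit of depth.

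**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a nonzero matrix $X\succeq0$, put $\bar X=X/\operatorname{Tr}X$. The sample is $(x_i,y_i)_{i\le N}$, with $x_i\in\mathbb R^d$. Its average is $\hat{\mathbb E}$, and $\|g\|_N^2=\hat{\mathbb E}g^2$. The ReLU is $\sigma$.

## 2 Preliminaries

**Networks and weight decay.** A network of depth $L$ is a scalar function
$$f(x)=W_L\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,$$
together with its parameters. Gradients are computed by backpropagation with $\sigma'(0)=0$, and agree almost everywhere with the true gradients. Set
$$\mathcal L_\lambda(f)=\hat{\mathbb E}(f(x)-y)^2+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2,\qquad M=W_1^\top W_1,\qquad P(f)=\prod_{l=1}^L\|W_l\|_F .$$

The function $f$ is $P(f)$-Lipschitz. Positive factors can be moved between layers without changing $f$, $\nabla f$, $\bar M$ or $P(f)$. We have $\sum_l\|W_l\|_F^2\ge LP(f)^{2/L}$, with equality when the layer norms are equal. Placing two such networks in parallel realizes $f-g$ with $P(f-g)^{2/L}\le P(f)^{2/L}+P(g)^{2/L}$.

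Each preactivation is itself a network. If $h=\sum_ka_k\sigma(h_k)+b$, the Cauchy–Schwarz inequality gives
$$\sum_k|a_k|P(h_k)\le P(h).\tag{2.1}$$

**The AGOP and its alignment with the weights.** Let $J_f$ have rows $N^{-1/2}\nabla f(x_i)^\top$, so that $A_f=J_f^\top J_f$. Every gradient has the form $W_1^\top v$ with $|v|\le\prod_{l\ge2}\|W_l\|_F$. The polar decomposition of $W_1$ therefore gives
$$J_f=K\bar M^{1/2},\qquad \|K\|_F\le P(f).\tag{2.2}$$

**Definition 2.1.** The *alignment* of nonzero $X,Y\succeq0$ is the cosine similarity of their square roots, $\operatorname{al}(X,Y)=\operatorname{Tr}(\bar X^{1/2}\bar Y^{1/2})$.

The inequality $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$ of Powers and Størmer (1970), together with Cauchy–Schwarz, gives
$$2(1-\operatorname{al}(X,Y))=\|\bar X^{1/2}-\bar Y^{1/2}\|_F^2\le\|\bar X-\bar Y\|_*\le2\|\bar X^{1/2}-\bar Y^{1/2}\|_F.\tag{2.3}$$
Thus alignment tending to one means asymptotic proportionality in nuclear norm. We also use Kosaki's inequality (Bhatia, 1997, Theorem X.2.1):
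$$\|(J^\top J)^{1/2}-(J'^\top J')^{1/2}\|_*^2\le2\|J+J'\|_*\|J-J'\|_*.\tag{2.4}$$

**Targets.** The *cost* $c(\phi)$ of a link $\phi:\mathbb R\to\mathbb R$ is the infimum of $\liminf_kP(\psi_k)$ over sequences of univariate networks of depth $L-1$ that converge pointwise to $\phi$. It is at least the Lipschitz constant of $\phi$.

For $L=2$, the cost is finite exactly for affine links. For $L\ge3$, it is finite whenever $\phi$ is Lipschitz and $\phi'$ has bounded variation. Indeed, such a link is an affine function plus a finite signed mixture of ReLUs, and layers can be added using $t=\sigma(t)-\sigma(-t)$.

We consider sequences of problems indexed by a rank $r\to\infty$, with any $d\ge r$. We fix $L\ge2$, $\kappa\ge1$, a link with $0<c(\phi)<\infty$, and a finite set $\mathcal G$ of continuous, non-affine, piecewise linear functions with finitely many kinks. Constants $C$ depend only on these.

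**Assumption 1.** The inputs are independent $\mathcal N(0,\Sigma)$ vectors, with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The target is $f^*=\phi(q)$, where $\mathbb Eq=0$ and $\operatorname{Var}f^*\ge1/\kappa$. The feature $q$ is of one of two kinds.

* **(Q)** $q(x)=\frac12x^\top Hx+w^\top x+\text{const}$. Here $H$ is symmetric of rank $r$, $\|H\|_2\le\kappa/\sqrt r$, $\|H\|_F\ge1/\kappa$ and $|w|\le\kappa$. Put
$$T=(H\Sigma H)^{1/2},\qquad S=\sqrt{2\pi}\,T.$$
* **(A)** $\Sigma=I$ and $q(x)=\sum_{j\le r}a_jg_j(e_j^\top x)+\text{const}$. Here the $e_j$ are orthonormal, $g_j\in\mathcal G$, $0<a_j\le\kappa/\sqrt r$ and $|a|\ge1/\kappa$. Put
$$T=\sum_ja_j\operatorname{sd}(g_j')\,e_je_j^\top,\qquad S=\sum_ja_j\operatorname{TV}(g_j')\,e_je_j^\top,$$
where $\operatorname{sd}$ is the standard deviation under $\mathcal N(0,1)$ and $\operatorname{TV}$ is total variation.

In both cases $S$ and $T$ have rank $r$, operator norm $O(r^{-1/2})$ and trace of order $\sqrt r$. Define
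$$P_*=c(\phi)\operatorname{Tr}S.$$

**Assumption 2.** The first hidden width divided by $r$ tends to infinity, and the other hidden widths tend to infinity. The labels are $y_i=f^*(x_i)+\nu_i$, with $\hat{\mathbb E}\nu^2\le\kappa$ with probability tending to one. Conditionally on the inputs, $\mathbb Ee^{u^\top\nu}\le e^{\varsigma^2|u|^2/2}$ for all $u\in\mathbb R^N$, where $\varsigma$ may depend on the inputs and
$$(1+\varsigma^2)\,r(d+\log N)/N\to0\quad\text{in probability}.$$

For independent centered subgaussian noise of bounded scale, the last condition is just $N\gg rd$. This includes noiseless labels and binary labels with conditional mean $f^*$.

A statement holds *with high probability* if there are events of probability tending to one on which it holds uniformly over the networks concerned.

## 3 The NFA for deep ReLU networks

We begin with an elementary bound that shows where the exponent $1/2$ comes from.

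**Lemma 3.1.** If $X\succeq0$ is nonzero and $Y\succ0$, then
$$\operatorname{Tr}(\bar X^{1/2}Y^{1/2})\ge\frac{\operatorname{Tr}X}{\sqrt{\operatorname{Tr}(Y^{-1}X^2)}}.$$

*Proof.* Let $(s_i,u_i)$ and $(t_j,v_j)$ be orthonormal eigenpairs of $\bar X$ and $Y$. Let $U=\sqrt{t_j/s_i}$ with probability $s_i(u_i^\top v_j)^2$. Then $\mathbb EU=\operatorname{Tr}(\bar X^{1/2}Y^{1/2})$ and $\mathbb EU^{-2}=\operatorname{Tr}(Y^{-1}\bar X^2)$. Apply Jensen's inequality. ∎

**Theorem 3.1.** For every data set and every network with $A_f\ne0$,
$$\operatorname{al}(M,A_f^{1/2})\ge\frac{\operatorname{Tr}A_f^{1/2}}{P(f)}.$$

*Proof.* For $Y=\bar M+\epsilon I$, (2.2) gives $\operatorname{Tr}(Y^{-1}A_f)\le P(f)^2$. Apply Lemma 3.1 to $X=A_f^{1/2}$ and let $\epsilon\to0$. ∎

A small weight norm therefore forces some alignment with $A_f^{1/2}$. To obtain alignment tending to one, we need the optimal norm with its exact constant.

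### 3.1 Minimizers of the regularized loss

**Theorem 3.2 (Limits of both matrices).** Under Assumptions 1 and 2 there is a deterministic sequence $\mu_r\to0$ with the following property. Let $\Lambda=\frac L2\lambda r^{1/L}$ satisfy $\mu_r\le\Lambda\to0$. With high probability, every network of the given architecture with $\mathcal L_\lambda(f)\le\inf\mathcal L_\lambda+\Lambda^2$ satisfies
$$\mathbb E|f-f^*|\to0,\qquad \frac{P(f)}{P_*}\to1,\qquad \|\bar M-\bar S\|_*\to0,\qquad \big\|\overline{A_f^{1/2}}-\bar T\big\|_*\to0.$$

The proof is in Appendix A. Whenever $S\propto T$, the last two limits give the NFA.

**Corollary 3.1 (NFA at every depth).** In Theorem 3.2, suppose that $q$ is of kind (Q), or of kind (A) with $g_j=\pm g$ for a single function $g$. Then
$$\left\|\frac{W_1^\top W_1}{\operatorname{Tr}W_1^\top W_1}-\frac{A_f^{1/2}}{\operatorname{Tr}A_f^{1/2}}\right\|_*\to0 .$$

**Remark (the exponent).** No other fixed exponent works in general. Suppose $T$ has two nonzero eigenvalues in ratio $2$, each of multiplicity $r/2$, and the conclusion also holds for $A_f^\alpha$. By Lidskii's theorem, the ordered spectra of both normalized powers approach that of $\bar T$ in $\ell^1$. Comparing a typical eigenvalue from each half gives $2^{2\alpha}=2$. In particular, the linear exponent $1/L$ fails for $L\ge3$.

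**Remark (low rank).** The fraction of $\|W_1\|_F^2$ outside the $r$-dimensional range of $S$ tends to zero. For these targets, this proves an asymptotic form of the low-rank behavior observed by Tansley et al. (2025) in nonlinear networks.

**Remark (outliers).** In Corollary 3.1, the ordinary cosine similarity of $\bar M$ and $\overline{A_f^{1/2}}$ also tends to one after their eigenvalues are capped at $2\|\bar T\|_2$, which changes only $o(r)$ of them. This follows from (2.3), because $s\mapsto\min(s^2,2\|\bar T\|_2)$ is $O(r^{-1/2})$-Lipschitz and $\|\bar T\|_F\ge r^{-1/2}$.

Outliers do occur. The network $r^{-1/2}\sum_{j\le r}\sigma(x_j)$ on $\mathbb R^r$ has $M\propto I$ and population AGOP $(I+\mathbf 1\mathbf 1^\top)/(4r)$. Its uncapped cosine at exponent $1/2$ tends to $1/\sqrt2$.

### 3.2 Relaxing optimality

Theorem 3.2 follows from two results that do not refer to how a network was obtained. The first shows that misalignment must be paid for in norm.

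**Theorem 3.3 (Sharp norm bound).** Under Assumption 1, any sequence of depth-$L$ networks, of any widths, with $P(f)=O(\sqrt r)$ and $\mathbb E|f-f^*|\to0$ satisfies
$$P(f)\operatorname{al}(M,S)\ge(1-o(1))P_*.$$
Some such sequence has $P(f)/P_*\to1$.

To prove it, we restrict the network to short random lines along which both $q$ and the first hidden layer are nearly affine. On such a line, the remaining layers form a univariate network that must compute $\phi$. Gaussian integration by parts bounds the norm of that network.

**Theorem 3.4 (Stability).** Suppose Assumption 1 holds and $N/(rd)\to\infty$. Fix $\delta\in[0,1]$ and a sequence $\epsilon_r\to0$. With high probability, every depth-$L$ network, of any widths, with
$$\hat{\mathbb E}|f-f^*|\le\epsilon_r,\qquad P(f)\le(1+\delta+\epsilon_r)P_*$$
satisfies $\mathbb E|f-f^*|\to0$ and
$$\|\bar M-\bar S\|_*\le C\delta^{1/2}+o(1),\qquad \big\|\overline{A_f^{1/2}}-\bar T\big\|_*\le C\delta^{1/4}+o(1).$$

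The difficulty here is that $A_f$ uses gradients at the training points, where the network may have kinks. Lemma A.4 controls these gradients through function values, with no margin condition.

### 3.3 Random targets

Correlated noise is allowed in Assumption 2, so we can also treat targets with no planted structure. Let $F_k$ be a combination of all orthonormal Hermite polynomials of degree $k$ on $\mathbb R^d$. Give it independent centered Gaussian coefficients of equal variance, with total variance one, independently for each $k$.

**Corollary 3.2.** Fix $p\ge2$ and numbers $\beta_1,\dots,\beta_p$ with $\beta_2\ne0$. Let $x\sim\mathcal N(0,I_d)$ and $y=\sum_{k\le p}\beta_kF_k(x)$. Suppose $d^2(\log d)^{p+2}\le N\le d^{O(1)}$. With $r=d$, and widths and weight decay as in Theorem 3.2, the conclusion of Corollary 3.1 holds with high probability over the target and the sample.

At this level of weight decay, the network learns the part of the target of degree at most two.

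## 4 Failure of the NFA at every depth

In case (A), the weights measure $\operatorname{TV}(g_j')$, while the AGOP measures $\operatorname{sd}(g_j')$. A ReLU that is rarely active costs as much as any other, but contributes little to the gradients. This defeats every increasing spectral relation between the two matrices.

**Theorem 4.1.** Fix $L\ge2$ and $\epsilon\in(0,1/2]$. Choose $b$ so that $p=\mathbb P(\mathcal N(0,1)>b)$ satisfies $\sqrt{p(1-p)}=\epsilon^2/4$. Let $\Sigma=I$, $r_1=\lceil\epsilon r\rceil$, and
$$f^*(x)=\frac1{\sqrt r}\Big(\epsilon^{-2}\sum_{j\le r_1}\sigma(x_j-b)+\sum_{r_1<j\le r}\sigma(x_j)\Big)+\text{const},\qquad \mathbb Ef^*=0.$$
With high probability, every network covered by Theorem 3.2 satisfies
$$\operatorname{al}\big(W_1^\top W_1,\Psi(A_f)\big)\le4\sqrt\epsilon$$
simultaneously for all nondecreasing $\Psi\ge0$ with $\Psi(A_f)\ne0$. This includes all powers $A_f^\alpha$ with $\alpha>0$.

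*Proof.* Let $\Pi_1,\Pi_2$ project onto the two groups of coordinates. Then
$$\sqrt r\,T=\tfrac14\Pi_1+\tfrac12\Pi_2,\qquad \sqrt r\,S=\epsilon^{-2}\Pi_1+\Pi_2,\qquad \bar S\preceq\frac{\Pi_1}{\epsilon r}+\frac{\epsilon\Pi_2}r.$$
By Theorem 3.2, a positive multiple $X$ of $A_f^{1/2}$ satisfies $\|X-\sqrt rT\|_*=o(r)$. Let $\Pi$ be its spectral projection on $(3/8,\infty)$. Lidskii's theorem gives
$$\operatorname{Tr}\Pi=(1-\epsilon+o(1))r,\qquad \operatorname{Tr}(\Pi X)=\tfrac12\operatorname{Tr}\Pi+o(r).$$
Hence $\operatorname{Tr}(\Pi\Pi_1)\le4\operatorname{Tr}\big(\Pi(\frac12I-\sqrt rT)\big)=o(r)$, and so $\operatorname{Tr}(\Pi\bar S)\le\epsilon+o(1)$.

By monotonicity, the eigenvalues of $Y=\overline{\Psi(A_f)}$ on $\ker\Pi$ are at most $1/\operatorname{Tr}\Pi$. Splitting $Y^{1/2}$ along $\Pi$ gives
$$\operatorname{al}(S,Y)\le\sqrt{\operatorname{Tr}(\Pi\bar S)}+\frac{\operatorname{Tr}\bar S^{1/2}}{\sqrt{\operatorname{Tr}\Pi}}\le(1+2\sqrt2)\sqrt\epsilon+o(1).$$
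Finally, $\|\bar M^{1/2}-\bar S^{1/2}\|_F\to0$ and $1+2\sqrt2<4$. ∎

These networks have vanishing test error and may be arbitrarily wide.

## 5 Conclusion

For the targets studied here, weight decay separates the roles of the layers. The first layer computes the feature at the least possible cost, and the remaining layers compute the link. Depth enters only through the scalar $c(\phi)$, so the NFA exponent does not depend on it. The ansatz holds with exponent $1/2$ when the cost matrix $S$ is proportional to the gradient matrix $T$. This is always so for quadratic features, and can fail badly for additive ones. Convergence of gradient descent to these networks, non-Gaussian inputs, and the ansatz for later layers remain open.

## A Omitted Proofs

Write $x=\Sigma^{1/2}z$ with $z$ standard Gaussian. In case (A), rotate so that the $e_j$ are coordinate vectors. In both cases, almost surely,
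$$\nabla q=\mathbb E\nabla q+\Gamma\zeta,\qquad \Gamma\Gamma^\top=T^2,\qquad |\mathbb E\nabla q|\le C,\tag{A.1}$$
where $\zeta_j$ depends only on $z_j$ and has mean zero, variance one and bounded fourth moment. In case (Q), take $\Gamma=H\Sigma^{1/2}$ and $\zeta=z$. In case (A), take $\Gamma=T$, let $\zeta_j$ be the standardized $g_j'(z_j)$ for $j\le r$, and let $\zeta_j=z_j$ otherwise. The fourth moments of $q$ and $|\nabla q|$ are bounded.

### A.1 A network of asymptotically minimal norm

**Lemma A.1.** For widths as in Assumption 2, there are networks $f_0$, independent of the sample, with $\mathbb E(f_0-f^*)^2\to0$ and $P(f_0)\le(1+o(1))P_*$. If $N/r\to\infty$, then
$$\|A_{f_0}^{1/2}-\varrho T\|_*=o(\sqrt r)\quad\text{in probability},$$
for numbers $\varrho$ bounded above and away from zero.

*Proof.* **The feature.** We first find a two-layer network $q_0$ with
$$P(q_0)\le(1+o(1))\operatorname{Tr}S,\qquad \mathbb Eq_0=0,\qquad \mathbb E|\nabla q_0-\nabla q|^2\to0.$$
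A network $\sum_kc_k\sigma(w_k^\top x+b_k)$ has $P=\sum_k|c_k||w_k|$ after its neurons are rescaled. A linear term of bounded norm costs two neurons and $O(1)$. In case (A) we can therefore take $q_0=q$.

In case (Q), work on the common range of $H$ and $T$. Let $(k_j,o_j)$ be orthonormal eigenpairs of $T^{-1/2}HT^{-1/2}$, and put $w_j=T^{1/2}o_j$. Then
$$T=\sum_jw_jw_j^\top,\qquad H=\sum_jk_jw_jw_j^\top,\qquad k_j^2\,w_j^\top\Sigma w_j=|w_j|^2.\tag{A.2}$$
The last identity follows from $k_jw_j=HT^{-1/2}o_j$ and $H\Sigma H=T^2$. It implies $\kappa^{-1}\le k_j^2\le\kappa$.

Split the indices into $O(r^{1/4})$ groups $I$, in each of which $k_j$ has constant sign and varies by a factor at most $1+r^{-1/4}$. Put $H_I=\sum_{j\in I}|k_j|w_jw_j^\top$ and $m_I=\operatorname{Tr}(\Sigma H_I)$, so that $H=\sum_I\pm H_I$. Define
$$q_I(x)=\sqrt{m_I\,x^\top H_Ix}=\sqrt{2\pi m_I}\ \mathbb E_{u\sim\mathcal N(0,H_I)}\sigma(u^\top x).$$
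Since $|H_Ix|^2\le\|H_I\|_2\,x^\top H_Ix$ and $H_I\preceq\sqrt\kappa\,T$,
$$\mathbb E|\nabla q_I-H_Ix|^2\le\|H_I\|_2\,\mathbb E\big(\sqrt{x^\top H_Ix}-\sqrt{m_I}\big)^2\le\|H_I\|_2\frac{\operatorname{Var}(x^\top H_Ix)}{m_I}\le2\kappa\|H_I\|_2^2\le\frac Cr.$$
Thus the gradient of $\sum_I\pm q_I$ is within $O(r^{-1/4})$ of $Hx$ in $L^2$.

This function is a signed mixture of ReLUs with unit weight vectors. By (A.2), its total mass is at most
$$\sum_I\sqrt{2\pi m_I\operatorname{Tr}H_I}=\sqrt{2\pi}\sum_I\Big(\sum_{j\in I}\frac{|w_j|^2}{|k_j|}\sum_{j\in I}|k_j||w_j|^2\Big)^{1/2}\le(1+r^{-1/4})\operatorname{Tr}S.$$
As in Maurey's argument, sampling $m$ neurons from the mixture preserves the mass and adds expected squared gradient error $O(r/m)$. Take $m/r\to\infty$, fix a sample no worse than average, add the linear term, and center. This gives $q_0$. The Gaussian Poincaré inequality yields $\mathbb E(q_0-q)^2\to0$.

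**The link.** Choose univariate networks $\psi_r\to\phi$ of depth $L-1$ with $P(\psi_r)\to c(\phi)$, whose widths grow slowly enough to fit the architecture. Then $f_0=\psi_r(q_0)$ has depth $L$. Its second weight matrix is an outer product, so $P(f_0)=P(\psi_r)P(q_0)$. The $\psi_r$ are uniformly Lipschitz and converge locally uniformly. Since $\mathbb Eq^4\le C$, we get $\mathbb E(f_0-f^*)^2\to0$.

**The AGOP.** We have $\nabla f_0=\beta\nabla q_0$, where $\beta=\psi_r'(q_0)$ is bounded. Put $\varrho^2=\mathbb E\beta^2$. The Poincaré and Cauchy–Schwarz inequalities give $\operatorname{Var}f_0\le C\varrho+o(1)$, so $\varrho$ is bounded away from zero.

Let $\tilde J$ have rows $N^{-1/2}\beta(x_i)(\Gamma\zeta(z_i))^\top$. By (A.1), $J_{f_0}-\tilde J$ is a bounded matrix of rank at most one, plus a matrix of rank at most $r+1$ whose Frobenius norm tends to zero in probability. Hence $\|J_{f_0}-\tilde J\|_*=o_{\mathbb P}(\sqrt r)$.

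The functions $\zeta_j\zeta_l-\mathbf 1_{j=l}$, for $j\le l$, are orthogonal and have bounded norms. Bessel's inequality gives $\|\mathbb E[\beta^2\zeta\zeta^\top]-\varrho^2I\|_F\le C$. Since $\|\Gamma\|_2^2\le C/r$ and $\mathbb E|\Gamma\zeta|^4\le C$,
$$\|\tilde J^\top\tilde J-\varrho^2T^2\|_F=O_{\mathbb P}(r^{-1}+N^{-1/2}).$$
Both matrices are supported on the range of $T$, so their difference tends to zero in nuclear norm. By Powers–Størmer, their square roots differ by $o_{\mathbb P}(1)$ in Frobenius norm, and hence by $o_{\mathbb P}(\sqrt r)$ in nuclear norm. Now apply (2.4). ∎

### A.2 Proof of Theorem 3.3

Fix $\eta\in(0,1)$ and let $\gamma$ be the standard Gaussian density. We define functions $\chi_j$ on $\mathbb R$ as follows.

* In case (Q), $\chi_j\equiv\sqrt{2\pi}$.
* In case (A), $\chi_j=0$ for $j>r$ and $\chi_j=\omega_j/\gamma$ for $j\le r$. Here $\omega_j$ is smooth, compactly supported and depends only on $g_j$ and $\eta$. It satisfies $|\omega_j|\le1$ and $\int|\omega_j|\le\eta$, and at each kink it equals the sign of the jump of $g_j'$.

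Set
$$\xi_j(z)=z_j\chi_j(z_j)-\chi_j'(z_j),\qquad B=\mathbb E[\xi\nabla q^\top].$$
The $\xi_j$ are independent and centered, and their variances and derivatives are bounded in terms of $\eta$. In case (Q), $B=\sqrt{2\pi}\,\Sigma^{1/2}H$. In case (A), $\mathbb E[\xi_jg_j']=-\int\omega_j'g_j'=\operatorname{TV}(g_j')$, so $B=S$. In both cases $B^\top B=S^2$.

For any unit vector $u$, any vector $v$ and any probability density $\rho$ on $\mathbb R$,
$$\sum_j|u_jv_j|\ \mathbb E\big[\rho(u^\top z)|\chi_j(z_j)|\big]\le(1+\eta)|v|.\tag{A.3}$$
In case (Q), this follows from $\mathbb E\rho(u^\top z)\le1/\sqrt{2\pi}$. In case (A), the $j$th expectation is
$$\iint|\omega_j(t)|\,\rho\big(u_jt+\sqrt{1-u_j^2}\,s\big)\gamma(s)\,ds\,dt\le\min\Big\{\frac1{|u_j|},\ \frac\eta{\sqrt{2\pi(1-u_j^2)}}\Big\}.$$
At most one index has $u_j^2>1/2$. Use the first bound for it and the second for all others.

**Lemma A.2.** Suppose $\mathbb E|f-f^*|\to0$ and $\|W_l\|_F=1$ for $l\ge2$. Let $D$ be $d\times d$ matrices with $\operatorname{Tr}(DB)=1$. Suppose that $D$ and $V=W_1D$ both have Frobenius norm $O(1)$ and operator norm $O(r^{-1/2})$. Then
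$$(1+\eta)\liminf\|V\|_F\ge c(\phi).$$

*Proof.* Write $f=F(h(x))$, where $h(x)=\sum_kc_k\sigma(w_k^\top x+b_k)$, the $c_k$ are the columns of $W_2$, and $F$ is 1-Lipschitz. Put
$$v_k=D^\top w_k,\qquad x_t=x+tD\xi(z),\qquad s(z)=\sum_kc_k\mathbf 1[w_k^\top x+b_k>0]\,v_k^\top\xi(z).$$
Note that $\sum_k|c_k||v_k|\le\|V\|_F$. Neurons with $w_k=0$ are constant and can be absorbed into $F$. In Steps 1–3, $t$ is fixed and convergence is in probability.

**Step 1: $h(x_t)-h(x)-ts(z)\to0$.** The $k$th preactivation moves by $\delta_k=tv_k^\top\xi$. Its $L^2$ norm is $O(|v_k|)$, which is $O(r^{-1/2}|w_k|)$. The linearization error of this neuron is at most
$$|\delta_k|\,\mathbf 1\big[|w_k^\top x+b_k|\le|\delta_k|\big].$$
The preactivation is Gaussian with standard deviation at least $|w_k|/\sqrt\kappa$, so this event has probability $o(1)$ uniformly in $k$. By Cauchy–Schwarz, the total expected error is $o(1)\sum_k|c_k||v_k|=o(1)$.

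**Step 2: $q(x_t)-q(x)\to t$.** First, $q(x_t)-q(x)-t\nabla q^\top D\xi\to0$. In case (Q), its expected absolute value is $O(\|H\|_2\|D\|_F^2)$. In case (A), use Step 1 for $q$, noting that $\sum_ja_j|D^\top e_j|\le|a|\|D\|_F$.

Next, $\nabla q^\top D\xi$ has mean $\operatorname{Tr}(DB)=1$. The products $\zeta_j\xi_l$ are uncorrelated for different unordered pairs $\{j,l\}$. By (A.1), the variance is therefore $O(\|D\|_2^2+\|\Gamma^\top D\|_F^2)=o(1)$.

**Step 3: $f(x_t)-f^*(x_t)\to0$.** Let $X(z)=t\Sigma^{-1/2}D\xi(z)$. For large $r$ we have $\|\nabla X\|_2\le1/2$ everywhere, so $z\mapsto z+X(z)$ is a diffeomorphism. By change of variables and integration by parts, the law of $x_t$ has relative entropy
$$\mathbb E\big[\tfrac12|X|^2+\operatorname{Tr}\nabla X-\log\det(I+\nabla X)\big]\le\mathbb E\big[\tfrac12|X|^2+\|\nabla X\|_F^2\big]=O(1)$$
with respect to the law of $x$. By the data-processing inequality, $\mathbb P(x_t\in E)\le O(1)/\log(1/\mathbb P(x\in E))$ for every measurable $E$. Hence convergence in probability transfers from $x$ to $x_t$.

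Combining the three steps, for every fixed $t$,
$$F(h(x)+ts(z))-\phi(q(x)+t)\to0\quad\text{in probability}.\tag{A.4}$$

**Step 4: $\mathbb E|s|\le(1+\eta)\|V\|_F+o(1)$.** Write the $k$th indicator as $\mathbf 1[u_k^\top z>\theta_k]$ with $|u_k|=1$. Replace it by $G_k(u_k^\top z)$, where $G_k$ rises linearly from $0$ to $1$ on $[\theta_k,\theta_k+r^{-1/2}]$. The resulting vector $\tilde s$ satisfies $\mathbb E|s-\tilde s|=O(r^{-1/4})$.

For each coordinate $a$ of $s$, define a bounded Lipschitz vector field by
$$(X_a)_j=\chi_j(z_j)\sum_k(c_k)_aG_k(u_k^\top z)\,v_{kj}.$$
Differentiating gives
$$\tilde s_a=(z^\top X_a-\operatorname{div}X_a)+\sum_k(c_k)_aG_k'(u_k^\top z)\sum_ju_{kj}v_{kj}\chi_j(z_j).$$
Each $G_k'$ is a probability density. By (A.3), the vector formed by the second terms has expected norm at most $(1+\eta)\|V\|_F$.

For the first terms, use the Gaussian divergence inequality (Nualart, 2006, Proposition 1.3.1):
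$$\mathbb E(z^\top X-\operatorname{div}X)^2\le\mathbb E|X|^2+\mathbb E\|\nabla X\|_F^2.$$
Since $\chi_j,\chi_j'$ are bounded and $|u_k|=1$,
$$|X_a|^2+\|\nabla X_a\|_F^2\le O(\|V\|_2^2)\sum_k(c_k)_a^2\big(1+G_k'(u_k^\top z)^2\big).$$
Now $\|W_2\|_F=1$ and $\mathbb EG_k'(u_k^\top z)^2\le\sqrt r$. The vector of first terms thus has mean squared norm $O(r^{-1/2})$.

**Step 5: selecting a line.** Fix $c'>\liminf\mathbb E|s|$. Along a subsequence, Markov's inequality bounds $\mathbb P(|s|\le c')$ away from zero. Also, $q(x)$ is tight. By (A.4) and a diagonal choice, we can select one input for each $r$ such that $|s|\le c'$, $q$ stays bounded, and the difference in (A.4) tends to zero for every rational $t$.

Pass to a further subsequence on which $q\to t_0$. The maps $t\mapsto F(h+(t-t_0)s)$ are univariate networks of depth $L-1$ with $P=|s|\le c'$. They are uniformly Lipschitz and converge to $\phi$ on a dense set, hence everywhere. So $c(\phi)\le c'$, and Step 4 finishes the proof. ∎

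*Proof of Theorem 3.3.* For large $r$ the network is nonconstant. Rescale it so that $\|W_l\|_F=1$ for $l\ge2$ and $\|W_1\|_F=P:=P(f)$. Fix $\epsilon\in(0,1)$ and set
$$Y=\bar M+\frac\epsilon rI,\qquad \Theta=\operatorname{Tr}(Y^{-1}S^2),\qquad D=\frac{Y^{-1}B^\top}\Theta.$$
Then $\operatorname{Tr}(DB)=1$. Since $Y^{1/2}\preceq\bar M^{1/2}+\sqrt{\epsilon/r}\,I$ and $\operatorname{Tr}\bar S^{1/2}\le\sqrt r$, Lemma 3.1 gives
$$\operatorname{al}(M,S)+\sqrt\epsilon\ge\frac{\operatorname{Tr}S}{\sqrt\Theta}.\tag{A.5}$$
In particular, $\Theta\ge r/C$. As $\|Y^{-1}\|_2\le r/\epsilon$, the matrix $D$ has the norm bounds required in Lemma A.2. So does $V$, because
$$V^\top V=P^2D^\top\bar MD\preceq\frac{P^2}{\Theta^2}BY^{-1}B^\top$$
gives $\|V\|_F\le P/\sqrt\Theta=O(1)$ and $\|V\|_2=O(r^{-1/2})$. Lemma A.2 and (A.5) now yield
$$\liminf\frac P{P_*}\big(\operatorname{al}(M,S)+\sqrt\epsilon\big)\ge\frac1{1+\eta}.$$
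Since $P/P_*$ is bounded, letting $\epsilon,\eta\to0$ proves the inequality. Lemma A.1 shows that it is attained. ∎

### A.3 Gradients at the training points

Let $\mathcal F_l$ consist of the functions $g-g(0)$, where $g$ is a depth-$l$ network of any widths with $P(g)\le1$. The next lemma adapts the peeling argument of Neyshabur et al. (2015) to unrestricted biases. We use the standard symmetrization and contraction inequalities (Ledoux and Talagrand, 1991).

**Lemma A.3.** For points $x_1,\dots,x_N$ of norm at most $R$ and independent standard Gaussians $\vartheta_i$,
$$\mathbb E\sup_{g\in\mathcal F_l}\Big|\frac1N\sum_i\vartheta_ig(x_i)\Big|\le\frac{C_lR}{\sqrt N}.$$

*Proof.* The case $l=1$ is immediate. By (2.1), $\mathcal F_{l+1}$ lies in the absolutely convex hull of the functions $\sigma(g+b)-\sigma(b)$, with $g\in\mathcal F_l$ and $b\in\mathbb R$. Since $|g(x_i)|\le R$, moving $b$ to the nearest point of $[-R,R]$ does not change their values. Contraction gives $C_{l+1}\le2C_l+3$. ∎

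We now view networks as functions of $z$, which changes $P$ by a factor at most $\sqrt\kappa$.

**Lemma A.4.** There is a function $Z\ge0$ of the inputs, with $\mathbb EZ\le C\sqrt{(d+\log N)/N}$, such that every depth-$L$ network $g$, with $P=P(g)$, has the following properties.

1. $\mathbb E|g|\le\hat{\mathbb E}|g|+2ZP$.
2. For each integer $k\ge1$ there is an orthogonal projection $\Pi$ of corank at most $k$ such that, for all $\tau\in(0,1]$,
$$\hat{\mathbb E}|\Pi\nabla g|^2\le C\frac P{\sqrt k}\Big(\sqrt\tau\frac P{\sqrt k}+\frac{\hat{\mathbb E}|g|+ZP}\tau\Big).$$

*Proof.* Attach an independent standard Gaussian $z_i'$ to each $z_i$. For an orthogonal projection $\Pi$, define
$$z_t=(I-\Pi)z+\cos t\,\Pi z+\sin t\,\Pi z',$$
$$R_\pm h=h(z_{\pm\tau})-h(z)\mp\tau\nabla h(z)^\top\Pi z',\qquad \mathcal E(h)=|R_+h|+|R_-h|.$$
The process $z_t$ is stationary. Moreover, $h(z_t)$ is a network in $(z,z')$ with the same $P$ as $h$.

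**Uniform convergence.** Let $Z_0$ be the supremum of $|\hat{\mathbb E}u-\mathbb Eu|$ over two classes of functions $u$:

* all networks on $\mathbb R^{2d}$ of depth at most $L+1$ with $P\le1$;
* all $|R_\pm h|$, with $h$ of depth two, $P(h)\le1$, and any $\Pi$ and $\tau\le1$.

We claim that $\mathbb EZ_0\le C\sqrt{(d+\log N)/N}$. For the first class, use symmetrization and Lemma A.3. For the second, contraction removes the absolute value, and Lemma A.3 handles $h(z_{\pm\tau})-h(z)$.

The gradient term lies in the absolutely convex hull of the functions $\mathbf 1[w^\top z>b]\,v^\top z'$ with $|v|\le1$. Given the $z_i$, the vectors of halfspace indicators have norm at most $\sqrt N$. By Dudley's bound for a class of VC dimension $d+1$, their Gaussian width is at most $C\sqrt{Nd}$. Chevet's inequality (Vershynin, 2018, Section 8.7) then bounds the symmetrized average by $C\sqrt{d/N}$. This proves the claim.

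Let $Z$ be the expectation of $Z_0$ over the $z_i'$. Part 1 follows because $|g|=\sigma(g)+\sigma(-g)$ is a network of depth $L+1$ with norm product $2P$.

For part 2, let $\Pi$ remove the top $k$ right singular directions of $W_1$, so that $\|W_1\Pi\|_2\le\|W_1\|_F/\sqrt k$.

**The second layer.** Let $h=a^\top\sigma(W_1z+b)+b'$, and let $h_n$ be its component of Hermite degree $n$ in $\Pi z$. Write $\|h_n\|$ for its $L^2$ norm. Then
$$\mathbb E[h(z_t)h(z_0)]=\sum_n\|h_n\|^2\cos^nt.$$
Here $\cos^nt=\mathbb Ee^{itU_n}$, where $U_n$ is a sum of $n$ independent signs. The process $h(z_t)$ has $L^2$ derivative $\nabla h(z)^\top\Pi z'$ at zero. Its spectral representation therefore gives
$$\mathbb E|R_\pm h|^2=\sum_n\|h_n\|^2\,\mathbb E|e^{i\tau U_n}-1-i\tau U_n|^2\le4\tau^2\sum_nn\|h_n\|^2\min(1,n\tau^2).$$

Each first-layer preactivation changes sign at most twice per period of $z_t$. By stationarity, its signs at times $0$ and $\tau$ differ with probability at most $\tau/\pi$. Hence
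$$2\sum_{n\ge1}n\|h_n\|^2(1-\cos^{n-1}\tau)=\mathbb E|\Pi\nabla h(z_\tau)-\Pi\nabla h(z)|^2\le\frac\tau\pi|a|^2\|W_1\Pi\|_2^2.$$
Also $\sum_nn\|h_n\|^2=\mathbb E|\Pi\nabla h|^2\le|a|^2\|W_1\Pi\|_2^2$. Using $\min(1,n\tau^2)\le C(\tau^2+1-\cos^{n-1}\tau)$, we obtain $\mathbb E|R_\pm h|^2\le C\tau^3P(h)^2/k$. Thus
$$\hat{\mathbb E}\mathcal E(h)\le\big(C\tau^{3/2}k^{-1/2}+2Z_0\big)P(h).\tag{A.6}$$

**Later layers.** We use a discrete analogue of Kato's inequality (compare Brezis and Ponce, 2008). For any preactivation $h$,
$$R_\pm\sigma(h)\ge\mathbf 1[h(z)>0]\,R_\pm h.$$
So applying $\sigma$ does not increase the negative part of either remainder. Put
$$\Delta h=R_+h+R_-h=h(z_\tau)+h(z_{-\tau})-2h(z).$$
Since $|t|=t+2\max(-t,0)$ and $\sigma(h)-h=\sigma(-h)$, we have pointwise
$$\mathcal E(\sigma(h))\le\mathcal E(h)+\Delta\sigma(-h).$$
The last term has mean zero by stationarity, so its empirical mean is at most $4Z_0P(h)$. As $\mathcal E$ is a seminorm that vanishes on constants, (2.1) and (A.6) give, by induction over layers,
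$$\hat{\mathbb E}\mathcal E(g)\le\big(C\tau^{3/2}k^{-1/2}+4LZ_0\big)P.$$

**From values to gradients.** We have
$$\tau|\nabla g(z)^\top\Pi z'|\le\mathcal E(g)+|g(z_\tau)|+|g(z)|,\qquad \hat{\mathbb E}|g(z_\tau)|\le\hat{\mathbb E}|g(z)|+4Z_0P.$$
Averaging over the sample and then over the $z_i'$ gives
$$\tau\,\hat{\mathbb E}|\Pi\nabla g|\le C\big(\tau^{3/2}Pk^{-1/2}+ZP+\hat{\mathbb E}|g|\big).$$
Part 2 follows because $|\Pi\nabla g|\le P/\sqrt k$ everywhere. ∎

### A.4 Proof of Theorem 3.4

Take $f_0$ from Lemma A.1. With high probability,
$$\sqrt r\,Z\to0,\qquad \|f_0-f^*\|_N\to0,\qquad \|A_{f_0}^{1/2}-\varrho T\|_*=o(\sqrt r).$$
Consider any sequence of such samples and any sequence of networks $f$ satisfying the hypotheses. The remaining argument is deterministic, so its conclusion is uniform.

The network $g=f-f_0$ has $P(g)=O(\sqrt r)$ and $\hat{\mathbb E}|g|\to0$. By Lemma A.4(1), $\mathbb E|f-f^*|\to0$. Theorem 3.3 and (2.3) then give
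$$\|\bar M^{1/2}-\bar S^{1/2}\|_F\le\sqrt{2\delta}+o(1),$$
which implies the bound on $\bar M$.

By (2.2),
$$J_f=K\bar S^{1/2}+K(\bar M^{1/2}-\bar S^{1/2}).$$
The first term has rank at most $r$ and bounded Frobenius norm. The second has nuclear norm at most $(C\sqrt\delta+o(1))\sqrt r$. The same decomposition applies to $f_0$ with $\delta=0$. Therefore $J=(J_f-J_{f_0})\Sigma^{1/2}$ splits as $J'+J''$, with
$$\operatorname{rank}J'\le2r,\qquad \|J'\|_F\le C,\qquad \|J''\|_*\le(C\sqrt\delta+o(1))\sqrt r.$$

Fix $\epsilon>0$ and apply Lemma A.4(2) to $g$ with $k=\lceil\epsilon r\rceil$. Letting first $r\to\infty$ and then $\tau\to0$ shows that $\|J\Pi\|_F\to0$. The triangle inequality for the sum of the largest $2r$ singular values gives
$$\|J'\|_*\le\|J'(I-\Pi)\|_*+\|J'\Pi\|_*\le C\sqrt k+\sqrt{2r}\,\|J\Pi\|_F+\|J''\|_*.$$
Since $\epsilon$ is arbitrary, $\|J_f-J_{f_0}\|_*\le(C\sqrt\delta+o(1))\sqrt r$.

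By (2.2), both $J_f$ and $J_{f_0}$ have nuclear norm $O(\sqrt r)$. Inequality (2.4) now yields
$$\|A_f^{1/2}-\varrho T\|_*\le(C\delta^{1/4}+o(1))\sqrt r.$$
As $\operatorname{Tr}(\varrho T)\ge\sqrt r/C$, normalizing the traces finishes the proof. ∎

### A.5 Proof of Theorem 3.2

Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3) bounds the expected supremum of a process with $\varsigma$-subgaussian Euclidean increments by $C\varsigma$ times that of the corresponding Gaussian process. With $R=\max_i|x_i|$, Lemma A.3 thus gives
$$\sup_{g\in\mathcal F_L}|\hat{\mathbb E}[\nu g]|=O_{\mathbb P}(\varsigma R/\sqrt N).$$
Also $\hat{\mathbb E}\nu=O_{\mathbb P}(\varsigma/\sqrt N)$, $R=O_{\mathbb P}(\sqrt{d+\log N})$, and $|g(0)|\le\|g\|_N+RP(g)$ for every network $g$.

By Assumption 2 and Lemma A.1, there is therefore a deterministic positive sequence $\epsilon_r\to0$ such that, with high probability, $\|f^*\|_N\le C$, $\|f_0-f^*\|_N^2\le\epsilon_r$, and
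$$|\hat{\mathbb E}[\nu g]|\le\epsilon_r\big(P(g)/\sqrt r+\|g\|_N\big)\quad\text{for all depth-}L\text{ networks }g.$$
Set $\mu_r=\epsilon_r^{2/(L+4)}$.

Give the layers of $f_0$ equal norms, and put $p=P(f)/\sqrt r$ and $p_0=P(f_0)/\sqrt r$. The penalty of $f$ is at least $\Lambda p^{2/L}$, and that of $f_0$ equals $\Lambda p_0^{2/L}$. From $\mathcal L_\lambda(f)\le\mathcal L_\lambda(f_0)+\Lambda^2\le C$ we first obtain $\|f\|_N\le C$ and $p\le C\Lambda^{-L/2}$. Expanding the two squared losses then gives
$$\|f-f^*\|_N^2+\Lambda p^{2/L}\le\Lambda p_0^{2/L}+C\epsilon_r\Lambda^{-L/2}+\Lambda^2\le\Lambda p_0^{2/L}+C\Lambda^2.$$
Hence $\|f-f^*\|_N\to0$ and $P(f)\le(1+o(1))P_*$. Apply Theorem 3.4 with $\delta=0$. The matching lower bound on $P(f)$ follows from Theorem 3.3. ∎

### A.6 Proof of Corollary 3.2

Take $\phi(t)=t$ and $q=\beta_1F_1+\beta_2F_2$. The Hessian of $q$ is a Gaussian orthogonal ensemble matrix with entries of size $1/d$. So (Q) holds with $r=d$ and a fixed $\kappa$, with probability tending to one. We may condition on $q$, since the preceding estimates are uniform for fixed $\kappa$.

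Treat $\nu_i=\sum_{k\ge3}\beta_kF_k(x_i)$ as noise. We can write $\nu_i=\vartheta^\top\Phi(x_i)$, where $\vartheta$ is standard Gaussian and $\Phi$ lists the scaled Hermite polynomials. Thus we may take
$$\varsigma^2=\Big\|\sum_i\Phi(x_i)\Phi(x_i)^\top\Big\|_2.$$
Here $\|\mathbb E\Phi\Phi^\top\|_2=O(d^{-3})$ and $\mathbb E|\Phi|^2=O(1)$. Gaussian hypercontractivity gives $\mathbb E|\Phi|^4=O(1)$ and $\mathbb E\max_i|\Phi(x_i)|^2=O((\log N)^p)$.

For independent positive semidefinite $n\times n$ matrices $X_i$, Tropp (2016, Theorem 5.1) gives
$$\mathbb E\Big\|\sum_iX_i\Big\|_2\le C\Big(\Big\|\sum_i\mathbb EX_i\Big\|_2+\log(2n)\,\mathbb E\max_i\|X_i\|_2\Big).$$
Hence $\varsigma^2=O_{\mathbb P}(N/d^3+(\log d)^{p+1})$, and $(1+\varsigma^2)d(d+\log N)/N\to0$ in probability.

Finally, given the inputs, $\hat{\mathbb E}\nu^2$ has mean $\hat{\mathbb E}|\Phi|^2$ and variance at most $2\varsigma^2\hat{\mathbb E}|\Phi|^2/N$. It is therefore bounded by a constant with probability tending to one. Assumption 2 holds, and Corollary 3.1 applies. ∎
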